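# On Answering Adaptive Queries Without Revealing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a curator that answers a stream of linear queries on a dataset of $n$ records. It must hide every record, and it must also hide every query from the coalition of all other analysts. Hsu, Roth and Ullman (2013) obtained error $\tilde O(n^{-2/5})$ for a stream fixed in advance, and asked whether $\tilde O(n^{-1/2})$ is attainable.

We show that it is, even when the queries are chosen adaptively. This dependence on $n$ is optimal, as it is required by the privacy of the dataset alone. Our mechanism runs in time polynomial in the length of its input. It builds on the approach of Kaplan, Mansour, Moran, Nissim and Stemmer (2023) to private online prediction, in which the predictor stays hidden and the rounds that cost privacy are charged to its mistakes.

## 1 Introduction

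This paper is about hiding the questions that are put to a private dataset. Picture a hospital that lets competing companies evaluate their models on its patient records. A company submits a model, learns its average loss, revises it, and submits again. The hospital has two obligations.

1. The answers must not expose any patient, although the queries are numerous and each may depend on earlier answers.
2. A submitted model must not leak through the answers given to others. This should hold even against a competitor that knows the dataset and submits all the remaining queries.

Obligation (1) is met by private multiplicative weights (Hardt and Rothblum, 2010), which answers exponentially many queries with error $\tilde O(n^{-1/2})$. That mechanism learns from past queries, so its answers can reveal them. Dwork, Naor and Vadhan (2012) showed that some dependence on past queries is unavoidable: a stateless private mechanism can answer only about $n^2$ queries.

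Obligation (2) was formalized by Hsu, Roth and Ullman (2013) as *one-query-to-many-analyst privacy*. When all queries arrive in one batch, they achieve it with error $\tilde O(n^{-1/2})$. When each query must be answered on arrival, their error is $\tilde O(n^{-2/5})$, and the stream must be fixed in advance. They left it open whether this loss in accuracy is necessary.

The adaptive form of their requirement is the *challenge differential privacy* that Kaplan et al. (2023) later introduced for online classification. We use this connection to remove the loss.

### 1.1 Online Query Release

Let $\mathcal X$ be a finite universe with at least two elements, and let $d=\lceil\log_2|\mathcal X|\rceil$. A *linear query* is a function $q:\mathcal X\to[0,1]$. Its value $q(D)$ on a dataset $D\in\mathcal X^n$ is its average over the records. An online mechanism receives up to $T$ queries and answers each before seeing the next. The question of Hsu et al. is:

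> *Can an online mechanism hide both the records and the queries, and still have error $\tilde O(n^{-1/2})$?*

Our main result says that it can.

**Theorem 1.1.** *Let $T\ge4$, $\varepsilon,\varepsilon_0\in(0,1]$ and $\beta,\delta\in(0,\frac12]$. There is an online mechanism for $T$ linear queries that is $(\varepsilon_0,\delta)$-differentially private for the dataset and $(\varepsilon,\delta)$-challenge differentially private for the queries. Against every adaptive adversary, with probability at least $1-\beta$, all its answers have error*
$$O\left(\sqrt{\frac{d}{\varepsilon\,\varepsilon_0\,n}}\cdot\log^3\frac{dnT}{\beta\delta}\right).$$
*It uses $\mathrm{poly}(|\mathcal X|,n,T)$ arithmetic operations and random draws.*

Once $T$ and $|\mathcal X|$ are sufficiently large polynomials in $n$, error $\Omega(n^{-1/2})$ is necessary even without query privacy (Dinur and Nissim, 2003). Appendix B gives a consequence for adaptive data analysis.

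#### 1.1.1 Construction overview

Kaplan et al. keep $k$ hidden copies of a learner, hand each example to one random copy, and predict by a noisy vote. Each user controls a $1/k$ share of the vote. Only split votes cost privacy, and split votes are charged to mistakes of the copies. A mistake bound of $M$ thus gives about $kM$ costly rounds. Privacy requires $k\gtrsim\sqrt{kM}$, that is, $k\gtrsim M$.

We keep this accounting. Instead of routing an example to one of $k$ copies, we apply the average effect of doing so, which is a learning step $k$ times smaller. Two obstacles remain.

**Real answers have no consensus.** If answers are rounded, an adversary can keep asking queries that lie on a rounding boundary. Such queries leak information without causing mistakes. We therefore use a chain of hidden learners, called *levels*, with parameters $k_1<k_2<\dots<k_J$. Level 0 is the dataset. On each query we do the following.

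1.Obtain a prediction from every level.
2. For $j=0,1,\dots$, privately test whether level $j+1$ agrees with level $j$.
3. At the first disagreement, answer with a noisy value from level $j$, and correct level $j+1$.
4. If all levels agree, answer with a noisy value from the last one.

A level learns more slowly than its predecessor, but can safely give many more answers. We can take $k_{j+1}\approx k_j^2$, so after about $\log\log T$ levels there is one that can afford to answer every query. The dataset pays only for the mistakes of level 1.

**The mistake bound must not be squared.** For accuracy $\alpha$ we have $M\approx d/\alpha^2$, and $M^2$ costly rounds would give error $n^{-1/3}$. We need $k_1$ to be independent of $\alpha$. Our learner predicts with a weighted set of random points, called *particles*, and makes a small random gradient step whenever it answers or is corrected. Conditioned on a suitable transcript, this step pulls two neighboring executions together, in proportion to the privacy just spent. The total cost for one query then telescopes.

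This argument needs few particles to be in use. Particles therefore start asleep, and wake when the corrections suggest that their location needs more mass. An adversary that saw the particles could make too many of them wake. Ours cannot, because a level interacts with the rest of the execution through a record that is short compared with the number of particles.

#### 1.1.2 Comparison with Hsu, Roth and Ullman (2013)

To our knowledge, their bounds were the best known for this privacy notion.

| Mechanism | Queries | Hides queries | Error |
|---|---|---|---|
| Hardt and Rothblum | online, adaptive | no | $\tilde O(n^{-1/2})$ |
| Hsu et al. | one batch | yes | $\tilde O(n^{-1/2})$ |
| Hsu et al. | online, fixed in advance | yes | $\tilde O(n^{-2/5})$ |
| Theorem 1.1 | online, adaptive | yes | $\tilde O(n^{-1/2})$ |

For $\varepsilon_0=\varepsilon$, our bound has the same leading factor $\sqrt d/(\varepsilon\sqrt n)$ as their batch bound. We also use their observation that points sampled according to slowly changing exponential weights reveal little about any one query.

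Their online mechanism is faster, taking $\tilde O(|\mathcal X|+n)$ time per query. Their open problem also covers non-linear queries and the protection of an analyst's entire workload, and we do not address those parts. We do not know whether our factor $\sqrt d$ can be lowered to the $d^{1/4}$ attainable without query privacy.

### 1.2 Additional Related Work

Dwork, Naor and Vadhan (2012) studied an incomparable notion, which hides everyone else's queries from a single analyst, and obtained error $\tilde O(n^{-1/4})$. Cohen et al. (2026) proved an $\Omega(n^{-1/4})$ lower bound for that notion. Nikolov, Tang and Ullman (2026) and Nikolov and Tang (2026) study online query release with privacy for the dataset.

Several of our ingredients have precedents. Private teaching of one model by others appears in Papernot et al. (2017) and Naor et al. (2023). Paying only for non-default outcomes is the target charging technique of Cohen and Lyu (2023); see also Kaplan, Mansour and Stemmer (2021). Gaining privacy from contractive gradient steps is in the spirit of Feldman et al. (2018). Our mistake bound uses the projected gradient inequality of Zinkevich (2003) and the description length argument of Dwork et al. (2015).

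## 2 Preliminaries

**Notation.** Datasets are *neighboring* if they differ in one record. We write $Y\approx_{(\varepsilon,\delta)}Z$ if $\Pr[Y\in F]\le e^\varepsilon\Pr[Z\in F]+\delta$ for every event $F$, and likewise with $Y$ and $Z$ exchanged. The map $\mathrm{clip}$ is the projection of $\mathbb R$ onto $[0,1]$. An adversary's *view* consists of its coins and the answers it receives.

**Definition 2.1** (Dwork et al., 2006). An online mechanism is *$(\varepsilon_0,\delta)$-differentially private for the dataset* if, for every adaptive adversary, its views on any two neighboring datasets satisfy $\approx_{(\varepsilon_0,\delta)}$.

**The Laplace distribution.** The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. We have $\Pr[|\mathrm{Lap}(b)|>tb]=e^{-t}$ and $a+\mathrm{Lap}(b)\approx_{(|a-a'|/b,\,0)}a'+\mathrm{Lap}(b)$.

**Concentration.** Let $Z$ be a sum of independent indicators with mean $\mu$. Markov's inequality applied to $e^{Z}$ and $e^{-Z}$ gives
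$$\Pr[Z\ge2\mu+t]\le e^{-t},\qquad \Pr[Z\le\mu/2-t]\le e^{-t}.\tag{1}$$
We also use the maximal form of Azuma's inequality. A martingale that starts at 0 and makes at most $N$ steps, each of magnitude at most $a$, leaves $[-t,t]$ with probability at most $2e^{-t^2/(2Na^2)}$.

**Target charging.** Consider two processes that each generate a transcript of bounded length, one step at a time. A step has *rate* $\rho$ if, given the transcript so far, its two conditional laws satisfy $\approx_{(\rho,0)}$. The rate may depend on the transcript so far. A step may have one default outcome $\bot$. The *charge* of a transcript is the sum of $\rho^2$ over the steps whose outcome is not $\bot$.

The following variant of target charging is proved in Appendix A.

**Lemma 2.2.** *Let $\varepsilon\le1$, $\delta\le\frac12$ and $\lambda\ge\ln(2/\delta)$. Suppose that under each process, with probability at least $1-\delta/2$, all rates are at most $\varepsilon/(16\lambda)$ and the charge is at most $\varepsilon^2/(256\lambda)$. Then the two transcripts satisfy $\approx_{(\varepsilon,\delta)}$.*

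## 3 Challenge Differential Privacy for Queries

We adapt the game of Kaplan et al. (2023). Our version also hides whether the protected query was asked at all.

> **Algorithm 1: `QueryGame`**
>
> **Input:** A bit $b$, hidden from the adversary.
>
> 1. The adversary chooses the dataset.
> 2. For up to $T$ rounds, the adversary submits a query and receives its answer.
> 3. In at most one of these rounds, the *challenge*, the adversary instead submits a pair $(q^0,q^1)$. The mechanism receives $q^b$, and the adversary receives nothing. The entry $q^0$ may be the symbol `none`, in which case the mechanism is not invoked when $b=0$.
> 4. Output the adversary's view.

**Definition 3.1.** A mechanism is *$(\varepsilon,\delta)$-challenge differentially private for the queries* if $\texttt{QueryGame}(0)\approx_{(\varepsilon,\delta)}\texttt{QueryGame}(1)$ for every adversary.

**Remark 3.2.** This implies one-query-to-many-analyst privacy (Hsu et al., 2013, Definition 2.3). Given two streams that differ by one added query, take the adversary that submits the common queries and challenges on the added one.

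## 4 Online Query Release under Challenge Differential Privacy

We first fix the parameters. Let $C$ be a sufficiently large absolute constant, and set
$$\lambda=\Big\lceil10\ln\frac{dnT}{\beta\delta}\Big\rceil,\quad K=\Big\lceil\frac{Cd\lambda^5}{\varepsilon^2}\Big\rceil,\quad J=\lceil\log_2\log_2T\rceil,\quad \alpha_0=C\lambda^2\sqrt{\frac{d}{\varepsilon\varepsilon_0n}}.$$
If $\alpha_0>1$, always answering 0 satisfies Theorem 1.1. Otherwise let $\alpha=1/\lfloor1/\alpha_0\rfloor\in[\alpha_0,2\alpha_0]$. For $j\ge1$ define
$$k_j=K\,2^{2^{j-1}},\qquad \eta_j=\frac{\alpha}{k_j},\qquad \gamma_j=\frac1{k_{j+1}},$$
$$R_j=\frac{13dk_j}{\alpha^2},\qquad s_j=\frac{2\lambda R_{j+1}}{d},\qquad B_j=2^{17}ds_j.$$
Here $R_j$ will bound the number of corrections of level $j$, and $B_j$ the number of its awake particles. Finally, let $r_j=3\alpha(2^j-1)$ for $j\ge0$, and let $\Theta=d+\lceil\log_2d\rceil+13$. These choices satisfy
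$$k_{j+1}=k_j^2/K,\qquad R_{J+1}\ge T,\qquad J\le\lambda,\qquad 1/\alpha\le\sqrt n,\qquad 9T^2e^{-\lambda}\le\beta\delta.$$
Constants hidden by $O(\cdot)$ in the privacy proof do not depend on $C$.

Each level $j\in\{1,\dots,J\}$ runs the following learner.

> **Algorithm 2: `Pool`$_j$**
>
> **Initialization.** Set $W(x)=0$ for all $x\in\mathcal X$. For each $\theta\in\{0,\dots,\Theta\}$, create $s_j2^\theta$ sleeping particles of height $\theta$. Particle $i$ has height $\theta_i$, an independent uniform location $x_i\in\mathcal X$, and weight $z_i=0$.
>
> **Wake.** For each sleeping particle $i$, wake it if $W(x_i)+\mathrm{Lap}(1/\lambda)\ge\theta_i$. It then stays awake.
>
> **Predict$(q)$.** Return $\frac1{s_j}\sum_i z_i\,q(x_i)$.
>
> **Update$(q,\sigma)$**, for $\sigma\in\{-1,0,1\}$.
> 1. Set $W\leftarrow W+\eta_j\sigma q$.
> 2. Draw $\xi\sim\mathrm{Lap}(\alpha/\lambda)$ and let $c=\eta_j\sigma+\gamma_j\xi$.
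> 3. For each awake particle $i$, set $z_i\leftarrow\mathrm{clip}(z_i+c\,q(x_i))$.

### 4.1 Algorithm `Relay`

The mechanism joins these learners into a chain. All noise draws are independent.

> **Algorithm 3: `Relay`**
>
> **Input:** A dataset $D$ and a stream of queries.
>
> Initialize `Pool`$_1,\dots,$`Pool`$_J$. On receiving a query $q$:
>
> 1. Run Wake at every level.
> 2. Let $g_0=q(D)$. For $j\ge1$, let $g_j$ be the result of Predict$(q)$ at level $j$.
> 3. For $j=0,\dots,J-1$, make the following *comparison*. Let $w=g_j-g_{j+1}+\mathrm{Lap}(\alpha/\lambda)$. If $|w|>r_j+2\alpha$, the comparison *fails*: set $\ell=j$ and $\sigma=\mathrm{sign}(w)$, and leave the loop. If no comparison fails, set $\ell=J$ and $\sigma=0$.
> 4. Output $\mathrm{clip}(g_\ell+\mathrm{Lap}(\alpha/\lambda))$, rounded to the nearest multiple of $\alpha$.
> 5. If $\ell\ge1$, run Update$(q,0)$ at level $\ell$. If $\ell<J$, run Update$(q,\sigma)$ at level $\ell+1$.

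A level is *active* in a round if it runs Update. It is *corrected* if it does so with a nonzero sign. Both privacy and accuracy rest on the next theorem, whose proof does not use privacy.

**Theorem 4.1.** *For every dataset and every adaptive adversary, the following hold with probability at least $1-6T^2e^{-\lambda}$.*

1. *Every draw from $\mathrm{Lap}(\alpha/\lambda)$ has magnitude at most $\alpha$.*
2. *Every answer has error at most $6\alpha\log_2T$.*
3. *Each level $j$ is corrected at most $R_j$ times and wakes at most $B_j$ particles.*

We first use it to establish privacy.

**Theorem 4.2.** *`Relay` is $(\varepsilon_0,\delta)$-differentially private for the dataset and $(\varepsilon,\delta)$-challenge differentially private for the queries.*

*Proof.* We apply Lemma 2.2 to an extended transcript. Its first step contains the adversary's coins and the particle locations. It then lists:

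- the outcome of each wake-up test, with $\bot$ meaning that the particle stays asleep;
- the outcome of each comparison, which is $\bot$ if it passes and $\sigma$ otherwise;
- each answer;
- for each call to Update at a level $j$, the number $y=g_j+\xi$.

This transcript determines the adversary's view. It also determines the state of every level, because the coefficient used in Update is
$$c=\eta_j\sigma+\gamma_j(y-g_j).\tag{2}$$

When we compare two executions, one transcript therefore determines two states, with the same awake particles. Let $\Delta_j$ be the difference between their values of $g_j$ in the current round, and put $\Delta_{J+1}=0$.

The comparison of levels $j$ and $j+1$ has rate $\lambda(|\Delta_j|+|\Delta_{j+1}|)/\alpha$. An answer or a number $y$ coming from level $j$ has rate $\lambda|\Delta_j|/\alpha$. Hence, apart from wake-up tests, the charge of a round is at most
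$$4(\lambda/\alpha)^2\,(\Delta_\ell^2+\Delta_{\ell+1}^2).\tag{3}$$

**The dataset.** For neighboring datasets, levels $1,\dots,J$ have identical states, and $|\Delta_0|\le1/n$. All rates are at most $\lambda/(\alpha n)\le\varepsilon_0/(16\lambda)$. Only rounds in which level 1 is corrected have positive charge. By Theorem 4.1, with probability at least $1-\delta/2$ under either dataset, the charge is at most
$$\frac{4\lambda^2R_1}{\alpha^2n^2}=\frac{104\,dK\lambda^2}{\alpha^4n^2}\le\frac{208\,\varepsilon_0^2}{C^3\lambda}.$$
Lemma 2.2 gives the first claim.

**The queries.** Suppose first that $q^0\ne$ `none`. Enlarge the first step of the transcript to contain the execution up to and including the call to Wake in the challenge round. Let it also contain two independent completions of that round, one with $q^0$ and one with $q^1$. Process $b$ continues from completion $b$. The first step has rate 0, and process $b$ contains a faithful run of $\texttt{QueryGame}(b)$.

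Under either process, consider the event that the conclusions of Theorem 4.1 hold and that the noises in the unused completion also have magnitude at most $\alpha$. Its probability is at least $1-9T^2e^{-\lambda}\ge1-\delta/2$. We bound the rates and the charge on this event.

Fix a level $j$, and omit the subscript $j$ from $\eta,\gamma,s,B,\Delta$. After the challenge, the two versions of $W$ differ pointwise by at most $2\eta$. Later updates to $W$ are identical. Each wake-up test thus has rate $2\eta\lambda$, and these tests have total charge at most
$$4\eta^2\lambda^2B=O\big(d\lambda^3k_{j+1}/k_j^2\big)=O(d\lambda^3/K).\tag{4}$$

Let $e_i$ be the difference between the two weights of particle $i$. Let $N\le B$ be the current number of awake particles, and put
$$\Psi=\frac1s\sum_ie_i^2,\qquad\text{noting that}\qquad\Delta=\frac1s\sum_ie_i\,q(x_i).$$
Each completion of the challenge round moves a weight by at most $\eta+\gamma\alpha\le2\eta$, so initially $|e_i|\le4\eta$. A particle that wakes later starts with $e_i=0$.

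In an active round, the two coefficients in (2) differ by $-\gamma\Delta$. Clipping does not increase distances, and $\gamma N/s\le2^{17}d/K\le1$. The new value of $\Psi$ is therefore at most
$$\frac1s\sum_{i\text{ awake}}\big(e_i-\gamma\Delta q(x_i)\big)^2\le\Psi-2\gamma\Delta^2+\gamma^2\Delta^2\frac Ns\le\Psi-\gamma\Delta^2.$$
Summing over the active rounds since the challenge, at all times we have
$$\Psi+\gamma\sum_{\text{active rounds}}\Delta^2\le16\eta^2N/s.\tag{5}$$
By Cauchy–Schwarz, in every round, active or not,
$$|\Delta|\le\sqrt{\Psi N/s}\le4\eta B/s\le2^{19}d\alpha/K\le\alpha.\tag{6}$$
Thus all rates are $O(d\lambda/K)\le\varepsilon/(16\lambda)$.

By (5), this level contributes to (3) a total of at most
$$4(\lambda/\alpha)^2\cdot\frac{16\eta^2B}{\gamma s}=O(d\lambda^2/K).$$
Adding (4) and summing over the $J\le\lambda$ levels, the charge is $O(d\lambda^4/K)\le\varepsilon^2/(256\lambda)$.

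**A missing query.** If $q^0=$ `none`, process 1 runs Wake one extra time. We align the two processes as follows.

Identify the Wake of the challenge round in process 1 with the next Wake in process 0. From then on, process 0 alternates between handling a query and running Wake. For its final Wake, append a dummy query, which keeps its number of queries at most $T$.

In process 1, postpone each later Wake until just after the query that it precedes. Run it with the value of $W$ from before that query. Give each newly awakened particle the weight $\mathrm{clip}(c\,q(x_i))$, where $c$ is that round's coefficient, or 0 if the level was inactive. A newly awakened particle has weight 0 when the prediction is made, so this reordering does not change the law of the execution.

The two processes now list their steps in the same order. The values of $W$ in matching tests differ by at most $2\eta$, one $\eta$ from the challenge and one from the delay. Hence (4) still holds.

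A new particle enters with $|e_i|\le\eta+\gamma(\alpha+|\Delta|)\le3\eta$, by (2) and (6). So (5) and (6) follow by the same induction over rounds, and the bounds on the rates and the charge are unchanged. In both cases Lemma 2.2 applies. ∎

It remains to prove the utility guarantees and the bounds on corrections and wake-ups.

*Proof of Theorem 4.1.* Draw all noises in advance, indexed by round, level and purpose, and also by particle in the case of wake-up tests. There are at most $3T^2$ noises of scale $\alpha/\lambda$, so item 1 fails with probability at most $3T^2e^{-\lambda}$.

**Accuracy.** Assume item 1. If the comparisons before level $j$ all pass, then $|g_j-q(D)|\le r_j$. This follows by induction from $r_0=0$ and $r_{j+1}=2r_j+3\alpha$. Every answer therefore has error at most $r_J+2\alpha\le6\alpha\log_2T$, which is item 2.

If the comparison of levels $j$ and $j+1$ fails, the correction points toward the truth:
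$$\sigma\,(q(D)-g_{j+1})\ge|w|-r_j-\alpha>\alpha.\tag{7}$$

For item 3 we need two more events at each level $j$. We again omit the subscript from $\eta,\gamma,s,B$.

**The particles are representative.** Let $Y_i$ be the largest magnitude among the $T$ wake-up noises of particle $i$. Then $\Pr[Y_i\le1]\ge\frac12$. Also $\mathbb E\,e^{\lambda Y_i/2}\le2T$, so Jensen's inequality gives $\mathbb E\,2^{Y_i}\le2$.

For a function $m:\mathcal X\to[0,\Theta]$, define
$$V(m)=\frac1{|\mathcal X|}\sum_x2^{m(x)},$$
$$A(m)=\#\{i:\theta_i\le m(x_i)+Y_i\},\qquad G(m)=\#\{i:Y_i\le1,\ \theta_i\le m(x_i)-4\}.$$
For fixed $m$, both counts are sums of independent indicators. Summing the geometric series over heights gives
$$\mathbb EA(m)\le4sV(m),\qquad \mathbb EG(m)\ge\frac s2\Big(\frac{V(m)}{16}-1\Big).$$
By (1), except with probability $2e^{-sd}$,
$$A(m)\le8sV(m)+sd,\qquad G(m)\ge\frac{sV(m)}{64}-2sd.\tag{8}$$

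We need (8) when $m(x)$ is the maximum of $W(x)$ over a prefix of the execution. This function depends on the particles, so we use a union bound. Fix all randomness, including the adversary's, except the locations and wake-up noises of level $j$. The *record* of a prefix lists the rounds in which level $j$ is active, together with $\ell$, $\sigma$ and the answer in each of them.

The record lets us replay the prefix without the particles of level $j$. In a listed round, it supplies everything that the adversary and the other levels need. In an unlisted round, any comparison involving level $j$ that was reached must have passed, and the answer came from another level. The record therefore determines the queries, the trajectory of $W$, and $m$.

An entry of the record has at most $12nT$ possible values. The number of records with at most $2R_{j+1}$ entries is thus at most $(13nT)^{2R_{j+1}}\le e^{\lambda R_{j+1}}$. Since $sd=2\lambda R_{j+1}$, the following holds except with probability $2e^{-\lambda}$.

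> **(E1)** Inequalities (8) hold for every prefix in which level $j$ is active at most $2R_{j+1}$ times and $m\le\Theta$.

**The update noise is small.** Let $\zeta=2^{-10}$. For a particle $i$, consider the running sums
$$\sum\gamma\xi\,q(x_i)\qquad\text{and}\qquad\sum\gamma\xi\,q(x_i)z_i\tag{9}$$
over the active rounds from its waking onward. Here $z_i$ is its weight before the update. Stop both sums after the level's first $2R_{j+1}$ active rounds. Within the sums, replace $\xi$ by 0 if $|\xi|>\alpha$, which changes nothing under item 1.

For the $a$-th particle to wake, these sums are martingales with increments at most $\gamma\alpha$, and $2R_{j+1}\gamma^2\alpha^2=26d/k_{j+1}$. Write $v=k_{j+1}/d\ge C\lambda$. By Azuma's inequality, each sum leaves $[-\zeta/2,\zeta/2]$ with probability at most $2e^{-\zeta^2v/208}$. Moreover, $B\le2^{22}\lambda d^2nv$. For large $C$, a union bound gives the following except with probability $e^{-\lambda}$.

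> **(E2)** For each of the first $B$ particles to wake, both sums in (9) stay within $[-\zeta/2,\zeta/2]$.

Item 1, together with (E1) and (E2) at all levels, holds with probability at least $1-6T^2e^{-\lambda}$. The rest of the proof is deterministic.

**The induction.** Let $M_j$ be the number of corrections of level $j$ so far, and let $V=V(m)$ for its current running maximum $m$. We show that after every round, at every level,
$$M_j\le12dk_j/\alpha^2,\qquad V\le2^{12}d.\tag{10}$$
Initially $M_j=0$ and $V=1$. Suppose (10) holds before a round. After that round, $M_j\le R_j$ at every level.

Level $j$ has then been active at most $2R_{j+1}$ times. For $j<J$ it is active only when it or level $j+1$ is corrected, and for $j=J$ we use $T\le R_{J+1}$.

Since $\eta\le\frac12$, we also have $V\le2^{13}d$, and so
$$\max_xm(x)\le d+\log_2V\le\Theta.$$
Hence (E1) applies. Every awake particle is counted in $A(m)\le8sV+sd\le B$, so (E2) applies to all of them.

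Define the *gain* of particle $i$ as $\pi_i=\sum\eta\sigma\,q(x_i)z_i$, summed over the corrections of its level, again with weights taken before the update. We claim that
$$\pi_i\ge-\zeta\ \text{ for every awake particle},\qquad \pi_i\ge1\ \text{ for every particle counted in }G(m).\tag{11}$$

First note that, over the active rounds,
$$\tfrac12\sum c^2\le R_j\eta^2+2R_{j+1}\gamma^2\alpha^2\le39d/K\le\zeta/2.$$
If an update changes the weight from $z$ to $z^+$, then for $u\in\{0,1\}$ we have $(z^+-u)^2\le(z+c\,q(x_i)-u)^2$. Rearranging,
$$c\,q(x_i)z\ \ge\ u\,c\,q(x_i)+\tfrac12\big[(z^+-u)^2-(z-u)^2\big]-\tfrac12c^2.\tag{12}$$
Summing (12) with $u=0$ from the time of waking gives $\sum c\,q(x_i)z_i\ge-\zeta/2$. By (E2), $\pi_i\ge-\zeta$.

Now let $i$ be counted in $G(m)$. It wakes no later than the first round that starts with $W(x_i)\ge\theta_i+1$. So $W(x_i)\le\theta_i+\frac32$ up to its waking, and afterwards $W(x_i)$ rises to $m(x_i)\ge\theta_i+4$.

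Sum (12) with $u=1$ until this maximum is reached, and with $u=0$ afterwards. If $z^*$ is the weight at the switch, the bracketed terms contribute at least
$$\tfrac12\big[(z^*-1)^2-1-(z^*)^2\big]=-z^*\ge-1.$$
Using both sums in (E2), we get $\pi_i\ge\frac52-1-\frac32\zeta\ge1$. This proves (11).

By (8) and (11),
$$\sum_{\text{corrections}}\eta\sigma g_j=\frac1s\sum_i\pi_i\ \ge\ \frac{G(m)-\zeta A(m)}{s}\ \ge\ \frac V{128}-3d.$$
On the other hand, $\sum\eta\sigma\,q(D)$ is the average of $W$ over the dataset, so it is at most $d+\log_2V$. By (7),
$$\sum_{\text{corrections}}\eta\sigma g_j\ \le\ d+\log_2V-M_j\eta\alpha.$$
Combining the two bounds with $\log_2V\le V/256+8$ yields
$$M_j\eta\alpha+\frac V{256}\le4d+8\le12d.$$
This restores (10). The induction has also shown that at most $B$ particles are awake, so item 3 follows. ∎

*Proof of Theorem 1.1.* Theorem 4.2 gives privacy. Theorem 4.1 gives error $O(\alpha_0\log T)$ with probability at least $1-\beta$. When $\alpha_0\le1$, both $K$ and $\lambda$ are polynomial in $n$, and $k_{J+1}\le KT^2$. Level $j$ has $O(s_jd|\mathcal X|)$ particles, and each round processes each particle a constant number of times. ∎

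## A Target Charging with Varying Rates

*Proof of Lemma 2.2.* Let $u=2\lambda/\varepsilon\ge1$. Fix a history whose next step has rate $\rho\le\varepsilon/(16\lambda)$, so that $u\rho\le\frac18$. Let $1+x$ be the likelihood ratio of process 1 to process 0 at the next outcome. Take expectations under process 0, and let $p$ be the probability that the outcome is not $\bot$.

We have $\mathbb Ex=0$ and $|x|\le2\rho$. Since $x$ is constant on the outcome $\bot$, that outcome contributes no more to $\mathbb E|x|$ than all the others together. Hence $\mathbb E|x|\le4\rho p$ and $\mathbb Ex^2\le8\rho^2p$.

Taylor's theorem gives $(1+x)^{-u}\le1-ux+2u^2x^2$, and therefore
$$\mathbb E(1+x)^{-u}\le1+16u^2\rho^2p.$$
Put $\kappa=64u^2\rho^2\le1$. Since $(1+x)^{-u}\ge\frac12$ and $1-e^{-\kappa}\ge\kappa/2$,
$$\mathbb E\Big[(1+x)^{-u}e^{-\kappa\mathbf 1\{\text{outcome}\ne\bot\}}\Big]\le1+16u^2\rho^2p-\frac{\kappa p}4=1.$$

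Let $L$ be the accumulated log-likelihood ratio of process 0 to process 1, and let $H$ be the accumulated charge. We have shown that $\exp(uL-64u^2H)$ is a supermartingale, when stopped before the first step of excessive rate.

If no rate is excessive, $H\le\varepsilon^2/(256\lambda)$ and $L>\varepsilon$, then its final value exceeds $e^\lambda$. By Markov's inequality, this has probability at most $e^{-\lambda}\le\delta/2$. Thus $\Pr[L>\varepsilon]\le\delta$. Exchanging the two processes completes the proof. ∎

## B Extension to Statistical Queries

In adaptive data analysis, the dataset is an i.i.d. sample and the answers should be close to the population means. We use the following transfer theorem.

**Theorem B.1** (Jung et al., 2020). *Suppose a mechanism for adaptive linear queries is $(\varepsilon_0,\delta)$-differentially private for the dataset, and with probability at least $1-\beta$ all its answers are within $a$ of the empirical means. Let the dataset be i.i.d., and let $c,c'>0$. Then, with probability at least $1-\beta/c-\delta/c'$, all answers are within $a+(e^{\varepsilon_0}-1)+c+2c'$ of the population means.*

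**Corollary B.2.** *Let $\varepsilon\in(0,1]$ and $\tau,\beta',\delta'\in(0,\frac12]$. With*
$$n=\frac{d}{\varepsilon\tau^3}\cdot\mathrm{polylog}\frac{dT}{\varepsilon\tau\beta'\delta'}$$
*samples, one can answer $T$ adaptive statistical queries within $\tau$ of their population means, with probability at least $1-\beta'$, under $(\varepsilon,\delta')$-challenge differential privacy for the queries.*

*Proof.* Apply Theorem 1.1 with $\varepsilon_0=\tau/8$ and $\beta=\delta=\min\{\delta',\beta'\tau/12\}$. For the stated $n$, the empirical error is at most $\tau/4$. Now apply Theorem B.1 with $c=\tau/4$ and $c'=\tau/8$. ∎

The dependence $\tau^{-3}$ is the one obtained from private multiplicative weights by Bassily et al. (2016), whose mechanism does not protect the queries.
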